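# Convergence of the Iterates of a Nonmonotone Trust-Region Method for Constrained Equations: The Sharp Łojasiewicz Exponent 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract** Galli, Kanzow and Sciandrone proved that all accumulation points of their nonmonotone trust-region method for convexly constrained equations are stationary. For equations with a locally Lipschitz Jacobian, we show that the whole sequence converges if the merit function satisfies a Łojasiewicz inequality with exponent less than $4/7$ at one accumulation point. The threshold is exact: for every choice of the parameters and the memory, convergence can fail at exponent $4/7$, and it can fail for polynomial equations at exponent $2/3$. At an accumulation point that solves the equations, a Hölderian error bound of order greater than $2/3$ on the feasible set suffices. These results also hold under a weaker acceptance test, which answers a question of the same authors. A safeguarded variant converges for every exponent less than one.

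**Keywords** Constrained equations · Trust-region algorithm · Nonmonotone strategy · Łojasiewicz inequality · Generalized Nash equilibrium problem

## 1 Introduction

The purpose of this paper is to find the Łojasiewicz exponents for which the iterates of the nonmonotone trust-region method of Galli, Kanzow and Sciandrone [7] must converge. The method was designed for generalized Nash equilibrium problems (GNEPs). It combines the projected steps of Tong and Qi [17] with the acceptance rule of Toint [16]. Its main convergence result, [7, Theorem 1], says that accumulation points are stationary. Since solutions of GNEPs are typically not isolated, this does not tell us whether the iterates settle down.

Two lines of earlier work are relevant. The first derives convergence of descent methods from a Łojasiewicz inequality; see [1,3] for monotone methods and [10,12,13,14] for nonmonotone ones. These results allow every exponent less than one, but they assume relations between the decrease, the step length and the gradient. Our counterexamples show that no theorem of this strength applies to the method of [7].

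The second line studies projected Levenberg–Marquardt steps near a solution. It uses a Lipschitzian error bound on a full neighbourhood [8,11] or on the feasible set [4]. Hölderian bounds are treated in [2] for unconstrained equations.

Assuming a locally Lipschitz Jacobian and a closed convex feasible set, we prove the following.

- The unmodified method converges, with finite length, to any accumulation point with Łojasiewicz exponent $\theta<4/7$. At a solution, an error bound of order $\delta>2/3$ on the feasible set is enough (Theorem 1). Bounded iterates are not assumed.
- Convergence can fail at $\theta=4/7$, even near local minimizers. For polynomial equations it can fail at $\theta=2/3$ (Theorem 2).
- The conclusions of [7] ask whether an additional acceptance criterion of the method can be relaxed. It cannot simply be deleted (Proposition 1), but it can be absorbed into the ratio test without affecting Theorem 1.

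To our knowledge, Theorems 1 and 2 are new even for the monotone method of [17].

Section 2 states the method and estimates its steps. Section 3 proves convergence. Section 4 presents the counterexamples and a safeguard that excludes them. Section 5 treats GNEPs, and Section 6 concludes. The constructions are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm. $P_\Omega$ and $N_\Omega$ denote the projection onto $\Omega$ and the normal cone of $\Omega$. For $y\in\mathbb R^2$ we write $y^\perp:=(-y_2,y_1)$.

## 2 Trust-Region Methods

Given $F:\mathbb R^n\to\mathbb R^l$ and $\Omega\subseteq\mathbb R^n$, consider
$$F(x)=0,\quad x\in\Omega,\tag{1}$$
with solution set $X^*$, and the associated problem
$$\min\ \Psi(x):=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad x\in\Omega.\tag{2}$$
The following assumption is in force throughout.

**Assumption 1** (a) $F$ is differentiable and $F'$ is locally Lipschitz. (b) $\Omega$ is a nonempty closed convex set.

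We measure stationarity by
$$\chi(x):=\Big(\nabla\Psi(x)^T\big(x-P_\Omega(x-\nabla\Psi(x))\big)\Big)^{1/2}.$$
This function is continuous on $\Omega$ and vanishes exactly at the stationary points of (2).

The *Łojasiewicz inequality with exponent* $\theta\in(0,1)$ holds at $x^*$ if, for some $c>0$,
$$\operatorname{dist}\big(0,\nabla\Psi(x)+N_\Omega(x)\big)\ge c\,\big(\Psi(x)-\Psi(x^*)\big)^\theta\tag{3}$$
for all $x\in\Omega$ near $x^*$ with $\Psi(x)>\Psi(x^*)$. The *error bound of order* $\delta>0$ holds at $x^*\in X^*$ if, for some $c>0$,
$$\operatorname{dist}(x,X^*)\le c\,\|F(x)\|^\delta\quad\text{for all }x\in\Omega\text{ near }x^*.\tag{4}$$
Inequality (3) persists when $\theta$ is increased, and (4) persists when $\delta$ is decreased.

### 2.1 The Method and Its Acceptance Test

At the iterate $x=x_k$ we abbreviate
$$F:=F(x),\qquad J:=F'(x),\qquad g:=J^TF,\qquad q(z):=g^Tz+\tfrac12\|Jz\|^2 .$$
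Let $r(k)$ be the largest index that maximizes $\Psi(x_i)$ over $\max\{0,k-W\}\le i\le k$.

**Algorithm 1**

(S.0) Choose $x_0\in\Omega$, an integer $W\ge0$, and constants $0<\alpha_1<1<\alpha_2$, $0<\rho_1<\rho_2<1$, $\eta,\sigma\in(0,1)$, $C,\Delta_0>0$, $0<\Delta_{\min}<\Delta_{\max}$. Set $k:=0$.

(S.1) Stop if $x_k$ is stationary. Otherwise let $\Delta$ be the projection of $\Delta_k$ onto $[\Delta_{\min},\Delta_{\max}]$, and put
$$\mu:=C\|F\|,\qquad \gamma:=\min\{1,\ \Delta_{\max}/\|g\|,\ \eta\Psi(x)/\|g\|^2\}.$$

(S.2) Put $\tau:=\gamma\Delta/\Delta_{\max}$, $v:=P_\Omega(x-\tau g)-x$ and $m:=-g^Tv$.

(S.3) Let $w$ minimize $q(z)+\frac\mu2\|z\|^2$ subject to $\|z\|\le\Delta$. Put $u:=P_\Omega(x+w)-x$.

(S.4) Let $d=(1-s)v+su$ minimize $q$ over $s\in[0,1]$.

(S.5) Compute
$$p:=\max\{-q(d),\sigma m\},\qquad \hat r:=\max_{r\in\{k,r(k)\}}\frac{\Psi(x_r)-\Psi(x+d)}{p+\sum_{i=r}^{k-1}p_i}.\tag{5}$$
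If the acceptance test fails, set $\Delta:=\alpha_1\Delta$ and go to (S.2). Otherwise set $d_k:=d$, $p_k:=p$ and $x_{k+1}:=x+d$. Set $\Delta_{k+1}:=\alpha_2\Delta$ if $\hat r\ge\rho_2$, and $\Delta_{k+1}:=\Delta$ if not. Increase $k$ and go to (S.1).

We consider two acceptance tests. The *original test* requires $\hat r\ge\rho_1$ and
$$-q(d)\ge\sigma m.\tag{6}$$
Under (6) we have $p=-q(d)$, so this gives exactly the method of [7]. For $W=0$ it gives the monotone method of [17] as stated in [7]. The *relaxed test* requires only $\hat r\ge\rho_1$. It does not exclude steps for which the model predicts an increase.

Criterion (6) is the one whose relaxation is asked for in [7]. The next result, proved in the appendix, shows that some replacement for it is needed.

**Proposition 1** *Delete (6), put $p:=-q(d)$ in (5), and let $\Delta_0\ge\Delta_{\max}$. Then there are a polynomial map $F$, a half-plane $\Omega$ and a starting point for which the method cycles between two nonstationary points.*

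From now on we assume that Algorithm 1 does not stop.

### 2.2 Estimates for the Trial Steps

Our estimates concern iterates in an arbitrary fixed bounded set. We write $A\lesssim B$ if $A\le cB$ with $c$ independent of $k$ and of $\Delta\in(0,\Delta_{\max}]$. On a sufficiently large ball around this set, $b\ge1$ bounds $\|F'\|$, and $L$ is a Lipschitz constant of $F'$ and $\nabla\Psi$.

The optimality conditions in (S.3) provide a number $\nu\ge\mu$ with
$$\nu w=-J^T(F+Jw),\qquad(\nu-\mu)(\Delta-\|w\|)=0.\tag{7}$$

**Lemma 1** *Every trial step satisfies the following, where $\chi=\chi(x)$.*

*(a) $\Delta\lesssim\tau\le1$, $\ \|v\|^2\le\tau m$, $\ m\ge\tau\chi^2/2$, $\ \chi\le\|g\|$, $\ \|d\|\le\Delta$, and $p\le\Psi(x)$.*

*(b) $\|Jd\|^2\lesssim p$, $\ -g^Td\lesssim p$, $\ \|d\|^4\lesssim p$, and $\nu\|su\|^2\lesssim p+\|w\|\sqrt p$.*

*(c) $\Psi(x+d)\lesssim\Psi(x)$ and $\Psi(x+d)-\Psi(x)-q(d)\lesssim\|F\|\|d\|^2$. Moreover, there is $\bar\Delta>0$ such that (6) holds whenever $\Delta\le\bar\Delta$.*

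*Proof* (a) Since $\|g\|^2\le2b^2\Psi(x)$, the number $\gamma$ is bounded away from zero. Let $v_1:=P_\Omega(x-g)-x$. The variational inequality of the projection gives
$$\|v\|^2\le\tau m,\qquad\|u\|^2\le w^Tu,\qquad\|v_1\|\le\chi\le\|g\|.$$
The vector $v$ minimizes $g^Tz+\|z\|^2/(2\tau)$ over $\Omega-x$. Comparison with $z=\tau v_1$ yields $m\ge\tau\chi^2/2$. The last two claims follow from $\|v\|\le\tau\|g\|\le\Delta$, $\|u\|\le\|w\|\le\Delta$, $m\le\tau\|g\|^2\le\Psi(x)$ and $-q\le\Psi(x)$.

(b) By (S.4), $q(v)\ge q(d)+\frac12\|J(d-v)\|^2$. Hence $\|J(d-v)\|^2\le\|Jv\|^2+2p\lesssim p$. Since $su=d-(1-s)v$, we obtain
$$\|Jd\|^2+\|J(su)\|^2\lesssim p,\qquad -g^T(su)\le-g^Td=-q(d)+\tfrac12\|Jd\|^2\lesssim p.$$
From $\|u\|^2\le w^Tu$ and (7),
$$\nu\|su\|^2\le-s(F+Jw)^TJ(su)=s\big(-g^T(su)-(Jw)^TJ(su)\big).$$
The last expression is $\lesssim p+\|w\|\sqrt p$. The middle one is at most $\|F\|\|J(su)\|$, because $\|F+Jw\|\le\|F\|$. As $\nu\ge C\|F\|$, this gives $\|su\|^2\lesssim\sqrt p$. Since also $\|v\|^2\lesssim p\lesssim\sqrt p$, we get $\|d\|^4\lesssim p$.

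(c) We have $\|F(x+d)-F-Jd\|\le L\|d\|^2/2$ and $\|Jd\|+\|d\|^2\lesssim\sqrt p\le\|F\|$. This proves the two estimates. The last claim follows from $q(d)\le q(v)\le-(1-b^2\tau/2)m$. □

A trial step passes both tests if
$$\Delta\le\bar\Delta\quad\text{and}\quad\Psi(x+d)-\Psi(x)-q(d)\le(1-\rho_1)p.\tag{8}$$
The model error in (8) is $\lesssim\Delta^2$, whereas $p\gtrsim\Delta\chi^2$. Hence the inner loop is finite, the accepted radius is $\gtrsim\chi^2$, and
$$p_k\gtrsim\chi(x_k)^4.\tag{9}$$

## 3 Global Convergence

Put
$$T_k:=\rho_1\sum_{i\ge k}p_i,\qquad\Psi^*:=\limsup_{k\to\infty}\Psi(x_k).$$
We call an index $r$ a *peak* if $\Psi(x_r)-\Psi^*\ge T_r$. The summability statement in the next lemma goes back to [16] and [7, Lemma 2]. Our use of (3) at peaks is related to its use at window maxima in [13,14].

**Lemma 2** *We have $T_0\le\Psi(x_0)$, and any $W+1$ consecutive indices contain a peak. For iterates in a bounded set, $T_k\lesssim\Psi(x_k)$. Every accumulation point $x^*$ satisfies $\Psi(x^*)=\Psi^*$.*

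*Proof* Let $A_k:=\Psi(x_k)+\rho_1\sum_{i<k}p_i$. The inequality $\hat r\ge\rho_1$ gives $A_{k+1}\le A_r$ for some $r\in[k-W,k]$. Thus the maxima of $A_i$ over these windows are nonincreasing and at most $\Psi(x_0)$. It follows that $T_0\le\Psi(x_0)$. The maxima decrease to $\limsup A_k=\Psi^*+T_0$, so every window contains an $r$ with $A_r\ge\Psi^*+T_0$. Such an $r$ is a peak.

Take a peak $r\in[k,k+W]$. Lemma 1(a),(c) gives
$$T_k\le\sum_{i=k}^{r-1}p_i+\Psi(x_r)\le\sum_{i=k}^r\Psi(x_i)\lesssim\Psi(x_k).$$
If $x_k\to x^*$ along a subsequence, the corresponding points $x_r$ also tend to $x^*$, because $\|d_i\|^4\lesssim p_i\to0$. Hence $\Psi(x^*)\ge\Psi^*$. The reverse inequality is clear. □

We also need two standard consequences of (3).

**Lemma 3** *Let (3) hold at a stationary point $x^*$ with $\theta\in[\frac12,1)$.*

*(a) $\Psi(x)-\Psi(x^*)\lesssim\chi(x)^{1/\theta}$ for $x\in\Omega$ near $x^*$.*

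*(b) If $x^*\in X^*$, then (4) holds with $\delta=2(1-\theta)$.*

*Proof* (a) The point $\hat x:=x+v_1$ is near $x^*$, and $-g-v_1\in N_\Omega(\hat x)$. The left side of (3) at $\hat x$ is therefore at most $(1+L)\chi$. Moreover, $\Psi(x)\le\Psi(\hat x)+(1+L/2)\chi^2$.

(b) Put $c':=(1-\theta)c/2$ with $c$ from (3). Let $\bar x$ minimize $\Psi^{1-\theta}+c'\|\cdot-x\|$ over $\Omega$. Then $c'\|\bar x-x\|\le\Psi(x)^{1-\theta}$, so $\bar x$ is near $x^*$. If $\Psi(\bar x)>0$, the optimality condition at $\bar x$ contradicts (3). Thus $\bar x\in X^*$. □

The next lemma is the source of the number $4/7$.

**Lemma 4** *Let $x^*\notin X^*$ be a stationary accumulation point at which (3) holds with $\theta\in[\frac12,\frac47)$. Then there is $a\in(0,1)$ such that*
$$\|d_k\|\lesssim(T_r-T_{k+1})\,T_r^{-a}\tag{10}$$
*whenever $k$ is large, $x_k$ is near $x^*$, and $r\in[k-W,k]$ is a peak.*

*Proof* Near $x^*$ we have $\nu\ge\mu\gtrsim1$. Hence (7) gives $\nu\|w\|\le\|g\|\lesssim\nu\|w\|$. Together with $\|w\|\le\Delta$ and Lemma 1, this implies
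$$\|d\|\lesssim\|g\|,\qquad\|d\|^2\lesssim p+\|g\|\sqrt p,\qquad\|d\|^2\lesssim p+\frac{\Delta^2\sqrt p}{\|g\|}.\tag{11}$$
It also implies $1/\nu\lesssim\min\{1,\Delta/\chi\}$. Since $\Delta\lesssim p/\chi^2$, Lemma 1 yields
$$\|d\|^2\lesssim\Delta p+\frac\Delta\chi\,p+\Big(\frac\Delta\chi\Big)^{1/2}\Delta\sqrt p\ \lesssim\ p^2\chi^{-7/2}.\tag{12}$$

Write $T:=T_r$ and $P:=\sum_{i=r}^kp_i=(T_r-T_{k+1})/\rho_1$. For large $k$ we have $T\le1$. The points $x_r,\dots,x_k$ are all near $x^*$, because $\|d_i\|^4\lesssim p_i\to0$.

Call $i\in[r,k]$ *high* if $\Psi(x_i)-\Psi^*\ge T/2$. By Lemmas 2 and 3, a high index satisfies $\chi(x_i)\gtrsim T^\theta$. If $k$ is high, (12) gives
$$\|d_k\|\lesssim PT^{-7\theta/4}.$$

Suppose that $k$ is not high. The index $r$ is high, and $\Psi$ drops by at least $T/2$ from $r$ to the first index that is not high. So some high $i\in[r,k)$ satisfies
$$\frac T{2W}\le\Psi(x_i)-\Psi(x_{i+1})\le-g_i^Td_i+\frac L2\|d_i\|^2\lesssim P+\|d_i\|^2.$$
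The accepted radius of iteration $i$ is $\lesssim PT^{-2\theta}$. Estimating $\|d_i\|$ by (12) and by the last bound in (11), we find
$$T\lesssim P+P^2T^{-7\theta/2},\qquad T\lesssim P+\frac{P^{5/2}T^{-4\theta}}{\|g_i\|}.\tag{13}$$

Fix a sufficiently small constant $c_0>0$. If $P\ge c_0T$, then $\|d_k\|\lesssim P^{1/4}\lesssim PT^{-3/4}$.

If $P<c_0T$, the summand $P$ in (13) can be absorbed into the left sides. Since $7\theta/2<2$, we obtain
$$P\gtrsim T^{3/2},\qquad\|g_i\|\lesssim P^{5/2}T^{-1-4\theta}.$$
By (11), $\|g_{j+1}\|\le\|g_j\|+L\|d_j\|\lesssim\|g_j\|$ for $i\le j<k$. Therefore $\|g_k\|\lesssim\|g_i\|\lesssim\|g_i\|^{3/5}$. The second bound in (11) now gives
$$\|d_k\|^2\lesssim P+\|g_i\|^{3/5}\sqrt P\lesssim P^2T^{-3/2}+P^2T^{-3(1+4\theta)/5}.$$
In all cases, (10) holds with $a:=\max\{\frac74\theta,\frac3{10}(1+4\theta)\}\in(\frac34,1)$. □

Near a solution, $\mu$ tends to zero and a different argument is needed. We combine $T_k$ with a Fejér-type estimate, a device known for Levenberg–Marquardt steps from [9].

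**Lemma 5** *Let (4) hold at $x^*\in X^*$ with $\delta\in(\frac23,\frac34]$, and put $a:=3\delta-\frac32\in(\frac12,\delta]$. There is $K>0$ such that $V_k:=\operatorname{dist}(x_k,X^*)^2+KT_k^a$ satisfies*
$$\|d_k\|\lesssim(V_k-V_{k+1})\,V_k^{-1/(2a)}\tag{14}$$
*whenever $x_k$ is near $x^*$.*

*Proof* Let $\bar x\in X^*$ be nearest to $x=x_k$. Put $D:=\|x-\bar x\|$, $N:=\|F\|$ and $e:=F+J(\bar x-x)$. Then $\|e\|\lesssim D^2\lesssim N^{2\delta}$. Near $x^*$ we thus have
$$g^T(x-\bar x)=F^T(F-e)\ge\tfrac34N^2.\tag{15}$$
Since $\tau\|g\|^2\le N^2/2$ and $\|v\|\le\tau bN$, it follows that
$$\|x+v-\bar x\|^2\le\|x-\tau g-\bar x\|^2\le D^2-\tau N^2\le D^2-N\|v\|/b.$$

Next let $y:=F+Jw$ and $\varphi:=\|y\|^2+\nu\|w\|^2$. By (7), $y^TF=\varphi$, and
$$\nu\big(\|x+w-\bar x\|^2-D^2\big)=-2\varphi+2y^Te+\nu\|w\|^2\le\|e\|^2-\varphi.$$
Moreover, $\nu\|w\|\le b\|y\|$, so
$$\varphi/\nu\ge\|w\|(\|y\|+b\|w\|)/b\ge N\|w\|/b.$$
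Nonexpansiveness of $P_\Omega$ and convexity now give
$$\operatorname{dist}(x_{k+1},X^*)^2\le D^2-\frac{N\|d_k\|}{2b}+\frac1\nu\max\Big\{0,\|e\|^2-\frac\varphi2\Big\}.\tag{16}$$

Suppose that the last term is positive for the accepted trial. We show that the accepted radius is then bounded away from zero.

Let $w^0$ be the unconstrained minimizer in (S.3). Then
$$\mu\|w^0\|^2\le\|F+Jw^0\|^2+\mu\|w^0\|^2\le\varphi<2\|e\|^2 .$$
Every trial of iteration $k$ has $\|w\|\le\|w^0\|$. By Lemma 1(c), its model error is therefore
$$\lesssim N\|v\|^2+\|e\|^2\lesssim Np+N^{4\delta}.$$

On the other hand, $\chi^2\ge-g^Tz-\frac12\|z\|^2$ for every $z\in\Omega-x$, since $v_1$ maximizes the right side. Take $z=t(\bar x-x)$ with $t:=N^2/(2b^2D^2)\le\frac12$. By (15), $\chi^2\ge tN^2/2\gtrsim N^{4-2\delta}$. Hence $p\gtrsim\Delta N^{4-2\delta}$, and the model error divided by $p$ is $\lesssim N+N^{6\delta-4}/\Delta$.

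Let $\hat\Delta:=\min\{\bar\Delta,\Delta_{\min}\}$. As $\delta>2/3$, condition (8) holds for all $\Delta\in[\alpha_1\hat\Delta,\hat\Delta]$ once $x$ is near $x^*$. So the accepted radius is at least $\alpha_1\hat\Delta$, and $p_k\gtrsim N^{4-2\delta}$. Using $T_k\lesssim N^2$ from Lemma 2, we obtain
$$\|e\|^2/\nu\lesssim N^{4\delta-1}\lesssim p_kN^{2(a-1)}\lesssim p_kT_k^{a-1}\lesssim T_k^a-T_{k+1}^a.$$

For $K$ large, (16) therefore gives $V_k-V_{k+1}\ge N\|d_k\|/(2b)$, whether or not its last term vanishes. Finally, $V_k\lesssim N^{2\delta}+N^{2a}\lesssim N^{2a}$. □

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold. Let $\{x_k\}$ be generated by Algorithm 1 with the original or the relaxed test, and let $x^*$ be an accumulation point. Then $x^*$ is stationary for (2). Furthermore, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^*$ in each of the following cases:*

*(a) the Łojasiewicz inequality (3) holds at $x^*$ with $\theta<4/7$;*

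*(b) $x^*\in X^*$ and the error bound (4) holds at $x^*$ with $\delta>2/3$.*

*Proof* Stationarity follows from (9), $p_k\to0$ and the continuity of $\chi$.

In case (b) we may assume $\delta\le3/4$. Put $\beta:=1-1/(2a)>0$. By (14) and concavity, there are $c,\varepsilon>0$ such that
$$\|d_k\|\le c(V_k^\beta-V_{k+1}^\beta)\quad\text{whenever }\|x_k-x^*\|<\varepsilon .$$
Since $x^*$ is an accumulation point and $T_k\to0$, some $j$ satisfies $\|x_j-x^*\|+cV_j^\beta<\varepsilon$. By induction, all later iterates stay in the $\varepsilon$-ball, and $\sum_{k\ge j}\|d_k\|\le cV_j^\beta$.

In case (a) we may assume $\theta\ge1/2$. If $x^*\in X^*$, Lemma 3(b) reduces the claim to case (b). Otherwise, (10) and concavity give
$$\|d_k\|\le c\,(T_{k-W}^{1-a}-T_{k+1}^{1-a})$$
for all large $k$ with $\|x_k-x^*\|<\varepsilon$. Choose a large $j$ with $\|x_j-x^*\|+c(W+1)T_{j-W}^{1-a}<\varepsilon$, and apply the same induction.

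In both cases the sequence has finite length, so it converges to its accumulation point $x^*$. □

## 4 Sharpness and a Safeguard

The next result, proved in the appendix, shows that the threshold in Theorem 1(a) cannot be raised. Spiralling trajectories are a classical obstruction for smooth functions without a Łojasiewicz inequality, see [1]. Here they occur in spite of that inequality.

**Theorem 2** *Fix any parameters in (S.0), including $W$, and either acceptance test. In each of the following classes there are a problem satisfying Assumption 1 and a starting point such that $\{x_k\}$ is bounded and its accumulation points form a circle.*

*(a) $\Omega$ is a subspace, and every accumulation point is a local minimizer of (2) at which (3) holds with $\theta=4/7$.*

*(b) $F:\mathbb R^4\to\mathbb R^4$ is polynomial, $\Omega$ is a half-space, and (3) holds with $\theta=2/3$ at every accumulation point.*

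*In both cases $F$ can be taken square, with a nonsingular zero elsewhere in $\Omega$.*

The last sentence means that the examples meet all standing assumptions of [7].

The failure disappears if the test also charges for the step length, as the sufficient decrease conditions of [3,14] do. Define
$$\hat p(z):=\max\big\{-q(z),\ \sigma m,\ \sigma\min\{\|z\|^2,\Psi(x)\}\big\}.$$
The *safeguarded method* applies the relaxed test with $(z,\hat p(z))$ in place of $(d,p)$, first for $z=d$ and then for $z=v$. It accepts the first step that passes, and reduces $\Delta$ if both fail. Since $\hat p\le\Psi(x)$, it never rejects a step with $\Psi(x+d)\le(1-\rho_1)\Psi(x)$.

**Theorem 3** *Under Assumption 1, every accumulation point $x^*$ of the safeguarded method is stationary. If (3) holds at $x^*$ with some $\theta<1$, the sequence has finite length and converges to $x^*$.*

*Proof* We have $\hat p(v)\le m$ and $\Psi(x+v)\le\Psi(x)-(1-L\tau/2)m$. Hence $v$ passes once $\tau\le2(1-\rho_1)/L$, which gives $p_k\gtrsim\chi(x_k)^2$. The bounds $p_k\le\Psi(x_k)$, $\|d_k\|^4\lesssim p_k$ and $\Psi(x_{k+1})\lesssim\Psi(x_k)$ remain valid. So Lemma 2 still applies, and stationarity follows.

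Assume $\theta\ge1/2$, and define $r,T,P$ as in the proof of Lemma 4. Then $P\ge p_r\gtrsim T^{2\theta}$ by Lemma 3(a). If $\|d_k\|^2\le\Psi(x_k)$, then $\|d_k\|\lesssim\sqrt P\lesssim PT^{-\theta}$. Otherwise $p_k\gtrsim\Psi(x_k)\gtrsim T_k$, so $T\lesssim P$ and $\|d_k\|\lesssim P^{1/4}\lesssim PT^{-3/4}$. Thus (10) holds with $a=\max\{\theta,3/4\}$, and we conclude as in Theorem 1. □

## 5 Application to Generalized Nash Equilibrium Problems

Let player $i$ minimize $f_i(z)$ over the block $z^i$ of $z$, subject to $c^i(z)\le0$. Assume that $f_i$ and the components of $c^i$ are convex in $z^i$ and have locally Lipschitz second derivatives. Let $H(z,\lambda)$ collect the gradients of the players' Lagrangians with respect to their own variables, and let $c$ collect the constraints.

The reformulation used in [7] is (1) with
$$F(z,\lambda,y):=\big(H(z,\lambda),\ c(z)+y,\ y\circ\lambda\big),\qquad\Omega:=\{(z,\lambda,y):\lambda\ge0,\ y\ge0\},$$
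where $\circ$ is the componentwise product. Assumption 1 holds, and the $z$-part of any solution is an equilibrium. Sufficient conditions for (4) with $\delta=1$ that allow nonisolated solutions are given in [6].

**Corollary 1** *(a) Suppose that an accumulation point of Algorithm 1, with either test, solves this system and satisfies (4) with $\delta>2/3$. Then the strategies converge to a generalized Nash equilibrium, and the multipliers and slacks converge as well.*

*(b) If all $f_i$ and $c^i$ are real analytic, every sequence of the safeguarded method that has an accumulation point converges to a stationary point of (2).*

*Proof* Part (a) is Theorem 1(b). By [5, Theorem 3.1], a subanalytic function that has a closed domain and is continuous on it satisfies a Łojasiewicz inequality with some exponent less than one at each critical point. This applies to the sum of $\Psi$ and the indicator function of $\Omega$. Part (b) thus follows from Theorem 3. □

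## 6 Conclusions

Under Assumption 1, a Łojasiewicz inequality at an accumulation point guarantees convergence of the method of [7] exactly when its exponent is less than $4/7$. The threshold does not depend on the memory and is the same for the relaxed test.

Two questions remain open. We do not know whether the order $2/3$ in Theorem 1(b) is optimal, since the accumulation points in our examples are not solutions. For polynomial $F$, our results only place the threshold between $4/7$ and $2/3$.

## A Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $\Omega=\mathbb R\times\mathbb R_+$, $x_0=(0,0)$ and $x_1=(t,0)$ with $t>0$ small. Prescribe
$$\|F\|=1/C,\quad g=t(-1,6)^T,\quad J^TJ=\begin{pmatrix}4&2\\2&3\end{pmatrix}\quad\text{at }x_0,$$
$$\Psi=\Psi(x_0)+t^2,\quad g=(t,0)^T,\quad J^TJ=I\quad\text{at }x_1.$$
Data $\|F\|=N$, $g$ and $J^TJ=B$ of this kind are realized by $F=(N,0,0)^T$ and the matrix $J$ with row blocks $g^T/N$ and $(B-gg^T/N^2)^{1/2}$. Hermite interpolation yields a polynomial $F$ with these values and Jacobians.

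For $\Delta=\Delta_{\max}$ we have $\tau=1$ at both points. At $x_0$ we get $\mu=1$, $w=(t,-2t)$, $d=u=v=(t,0)$ and $q(d)=t^2$. At $x_1$ the vector $v=(-t,0)$ minimizes $q$, so $d=v$ and $q(d)=-t^2/2$. The quotients in (5) with $r=k$ equal $1$ and $2$. Both steps are accepted and the radius stays at $\Delta_{\max}$, so the method cycles. Neither point is stationary, because the first component of $g$ is nonzero. □

**Proof of Theorem 2(a).** We first prescribe the iterates. We then choose the derivatives of $F$ normal to $\Omega$ so that the method generates them. We fix a small $\varepsilon>0$, depending on the parameters, and then a small $t_0>0$. Put $\kappa:=\varepsilon^{3/2}$.

*Step 1: the iterates.* Let $\Omega=\mathbb R^5\times\{0\}\subset\mathbb R^5\times\mathbb R^9$. The coordinates on $\Omega$ are $(\xi,f,t,y)$ with $y\in\mathbb R^2$. The remaining ones are $h=(h^0,h^1,h^2)\in\mathbb R\times\mathbb R^4\times\mathbb R^4$. Set
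$$t_{k+1}:=t_k-t_k^6,\qquad y_0:=(1,0),\qquad y_{k+1}:=y_k+t_k^5y_k^\perp.$$
Let $k_j$ be the first index with $t_k\le2^{-j}t_0$. Define $\zeta_0:=t_0^4$ and
$$\zeta_k:=\max\{t_k^8,\ 2^{k-k_j}t_{k_j}^4\}\quad\text{for }k_{j-1}<k\le k_j.$$
Then $t_k^8\le\zeta_k\le t_k^4$, $\zeta_{k+1}\le2\zeta_k$ and $\zeta_{k_j}=t_{k_j}^4$. Put
$$\xi_k:=\sum_{i\ge k}\zeta_i,\qquad x_k:=(\xi_k,0,t_k,y_k).$$
The sum $\sum_{i\ge k}t_i^8=\sum_{i\ge k}t_i^2(t_i-t_{i+1})$ lies in $[t_k^3/3,t_k^3]$, and the geometric terms contribute $O(t_k^4)$. Hence $t_k^3/3\le\xi_k\le2t_k^3$.

We have $\|y_{k+1}\|^2=(1+t_k^{10})\|y_k\|^2$ and $\sum t_k^{10}\le t_0^5$, so $\|y_k\|$ converges to a number in $[1,2)$. The polar angle grows by $\arctan t_k^5\to0$. Also $\sum t_k^5=\infty$, because $\prod(1-t_k^5)=0$. The accumulation points therefore form a circle in $\{\xi=f=t=0\}$.

*Step 2: the map.* Let $Z:=[-1,1]^3\times\{\frac12\le\|y\|\le2\}\subset\Omega$. Define
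$$E:=\kappa|\xi|^{7/3}+f^2,\qquad\phi:=\sqrt{1+2E},$$
$$Q:=\big(\cos\varepsilon\xi,\ \sin\varepsilon\xi,\ \cos\varepsilon f,\ \sin\varepsilon f,\ \cos\varepsilon t,\ \sin(\varepsilon t)\,y/\|y\|\big).$$
Then $\|Q\|^2=3$ and $Q'=MS$. Here $M$ is a smooth $7\times4$ matrix function whose columns are orthonormal and orthogonal to $Q$, and
$$Su=\big(\varepsilon u_\xi,\ \varepsilon u_f,\ \varepsilon u_t,\ \sin(\varepsilon t)(y^\perp)^Tu_y/\|y\|^2\big).$$

Let $G:=\operatorname{diag}(1,I_4,2I_4)$. Let $\lambda=(\lambda^0,\lambda^1,\lambda^2):Z\to\mathbb R^9$ be a Lipschitz map with $\|\lambda\|\le\frac12$, to be chosen in Step 3. On $Z$ prescribe $F=(\phi,Q,1,0)\in\mathbb R^{18}$ and the Jacobian
$$J(u,h)=\big(\nabla E^Tu/\phi,\ \ M(Su+h^1+h^2),\ \ \lambda^Th,\ \ (G-\lambda\lambda^T)^{1/2}h\big).$$

We use Whitney's extension theorem [15, Chapter VI]. It states that data on a compact set with $J$ Lipschitz and
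$$\|F(x')-F(x)-J(x)(x'-x)\|\le c\|x'-x\|^2$$
extend to a differentiable map on the whole space with Lipschitz Jacobian. Our data qualify, since $Z\subset\Omega$ and $(\phi,Q)$ has a Lipschitz derivative near $Z$. To obtain a square system, add four variables that vanish on $\Omega$ and have zero columns in $J$. A nonsingular zero can be prescribed at one further point of $\Omega\setminus Z$.

On $Z$ we have $\Psi=\frac52+E$ and $g=(\nabla E,\lambda)$. The points of the circle are local minimizers. Inequality (3) holds there with $\theta=4/7$, because $\|\nabla E\|\ge c(|\xi|^{4/3}+|f|)\ge c'E^{4/7}$. At $x_k$ we have $\nabla E=(\chi,0,0,0)$ with
$$\tfrac12\kappa t_k^4\le\chi=\tfrac73\kappa\xi_k^{4/3}\le6\kappa t_k^4.$$

*Step 3: the choice of $\lambda$.* Write $w(\nu)=(u,h)$ for the solution of $(J^TJ+\nu I)w=-g$. With $z=Su+h^1+h^2$, this system reads
$$S^Tz=-\nu u-\Big(1+\frac{\nabla E^Tu}{\phi^2}\Big)\nabla E,\qquad h^i=-\frac{\lambda^i+z}{i+\nu}\ \ (i=1,2),\qquad h^0=-\frac{\lambda^0}{1+\nu}.$$
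At $x_k$, dropping the index, we require
$$u=u^\circ:=(-t^4,t^4,0,0)\ \text{ for }\nu=\mu,\qquad u=u^*:=(-\zeta,0,-t^6,t^5y^\perp)\ \text{ for }\nu=\mu/\alpha_1.$$
Note that $u^*=x_{k+1}-x_k$.

In each case the first equation has a unique solution $z=O(t^4/\varepsilon)$. Its last entry is $0$ or $-\nu t^5\|y\|^2/\sin(\varepsilon t)$, respectively. It remains to solve
$$\frac{\lambda^1+z}{1+\nu}+\frac{\lambda^2+z}{2+\nu}=Su-z$$
for both values of $\nu$. The $2\times2$ coefficient matrix has a uniformly bounded inverse, since $\mu\in[\sqrt5C,3C]$ and $\alpha_1<1$. This determines $\lambda^1$ and $\lambda^2$ at $x_k$.

Let $\omega_k$ be the norm of $(u^*,h^1,h^2)$ for $\nu=\mu/\alpha_1$. Then $\omega_k\le Kt_k^4/\varepsilon$, with $K$ independent of $\varepsilon$, $t_0$ and $k$. Moreover, $\lambda^1$, $\lambda^2$ and $\omega_k$ are Lipschitz functions of $(x_k,\zeta_k)$.

For $k_{j-1}<k\le k_j$, let $R_k$ be the smallest number $\alpha_1^i\Delta_{\min}$, $i\in\mathbb N$, that is at least $2Kt_{k_{j-1}}^4/\varepsilon$. Define $R_0$ in the same way from $t_0$, with the first trial radius of iteration $0$ in place of $\Delta_{\min}$. Then $2\omega_k\le R_k\le K't_k^4/\varepsilon$, with $K'$ independent of $\varepsilon$, $t_0$ and $k$. Put
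$$\lambda^0:=(1+\mu/\alpha_1)\sqrt{R_k^2-\omega_k^2},\qquad\text{so that}\qquad\|w(\mu/\alpha_1)\|=R_k.$$

The function $\sqrt{R^2-\omega^2}$ is Lipschitz on $\{0\le2\omega\le R\}$. Furthermore, $R_{k+1}\ne R_k$ can occur only for $k=k_j$, where $\zeta_k=t_k^4$. Hence
$$|\zeta_{k+1}-\zeta_k|+|R_{k+1}-R_k|\le c\,\zeta_k=c\,(\xi_k-\xi_{k+1}).$$
Summation shows that $\zeta_k$ and $R_k$, and hence $\lambda$, are Lipschitz on the set $\{x_k\}$. For small $t_0$ we have $\|\lambda\|\le\frac12$ there. Extend $\lambda$ componentwise to a Lipschitz map on $Z$, and project its values onto the ball of radius $\frac12$.

*Step 4: the method generates $\{x_k\}$.* Assume inductively that the method has produced $x_0,\dots,x_k$ and that $R_k$ belongs to the geometric sequence of trial radii of iteration $k$.

Since $\nu\|w(\nu)\|$ is nondecreasing, $\|w(\mu)\|\le R_k/\alpha_1$. So every trial with $\Delta>R_k$ has $u=u^\circ$, while the trial $\Delta=R_k$ has $u=u^*$. In both cases $v=(-\tau\chi,0,0,0)$.

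Put $\beta:=-u_\xi$. For small $\varepsilon$ and $t_0$,
$$\tau\chi\le\beta/2,\qquad\|Ju\|^2\le\chi^2\beta^2+3\varepsilon^2t^4\beta\le8\sqrt\varepsilon\,\chi\beta,\qquad(Ju)^TJv\ge0.$$
For $u^\circ$, the first bound follows from $\chi\le6\kappa t^4$. For $u^*$, it follows from $\tau\chi\le R_k\chi/\Delta_{\max}\le6K'\sqrt\varepsilon\,t^8/\Delta_{\max}$. Consequently,
$$\nabla q(u)^T(u-v)\le-\big(\tfrac12-8\sqrt\varepsilon\big)\chi\beta<0,$$
so $d=u$. Also $m\le\chi\beta/2\le-q(u)\le\chi\beta$. Thus (6) holds and $p\le\chi\beta$.

For $u^\circ$, convexity of $|\xi|^{7/3}$ gives
$$\Psi(x_k+u^\circ)-\Psi(x_k)\ge t^8-\chi t^4\ge t^8/2,$$
whereas
$$\Psi(x_{r(k)})-\Psi(x_k)\le\sum_{i=r(k)}^{k-1}\chi(x_i)\zeta_i\le12\kappa Wt^8<t^8/2.$$
Hence $\hat r<0$, and every trial with $\Delta>R_k$ is rejected.

For $u^*$, the actual decrease is at least $(1-\zeta/\xi)^{4/3}\chi\zeta\ge\rho_1p$, because $\zeta/\xi\le3t_0$. This trial is accepted. For small $t_0$ we have $\alpha_2R_k\le\Delta_{\min}$, so the next iteration starts with the radius $\Delta_{\min}$. This completes the induction. □

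**Proof of Theorem 2(b).** Let $\Omega=\{(y,t,h)\in\mathbb R^2\times\mathbb R\times\mathbb R:h\ge0\}$ and
$$F(y,t,h):=\Big(1+h-h^2-Kt^3,\ \ 1+(K+1)t^3-\tfrac12\kappa^2t^2\|y\|^2,\ \ \kappa ty+hy^\perp\Big).$$
The constants $K>0$ and $\kappa\in(0,1]$ are chosen below. There is a nonsingular zero with $y=0$, $t^3=-1/(K+1)$ and $h>1$.

Let $h=0$ and $r:=\|y\|\in[\frac12,2]$, and let $t>0$ be small. Then $\Psi=1+t^3+t^4\pi(t,r^2)$ for a polynomial $\pi$. In the orthonormal basis $(y/r,\,y^\perp/r,\,e_t,\,e_h)$,
$$g=\begin{pmatrix}O(t^4)\\0\\3t^2+O(t^3)\\1-Kt^3\end{pmatrix},\qquad J^TJ=\begin{pmatrix}O(t^2)&0&O(t)&0\\0&\kappa^2t^2&0&\kappa rt\\O(t)&0&\kappa^2r^2+O(t^2)&-3Kt^2\\0&\kappa rt&-3Kt^2&1+r^2\end{pmatrix}.$$
For the first trial, (7) gives $C\le\nu\le\max\{2C,2/\Delta_{\min}\}$. Put
$$\omega:=\frac1{1+r^2+\nu},\qquad A:=\frac{1+K\omega}{\nu+\kappa^2r^2}.$$
Solving (7), we obtain
$$w=\big(O(t^3),\ \ \kappa r\omega t/\nu+O(t^3),\ \ -3At^2+O(t^3),\ \ -\omega+O(t^2)\big).$$
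The projections in (S.2) and (S.3) therefore just delete the last component.

Choose $K$ so that $A\ge2$ for all such $\nu$ and $r$ and all $\kappa\le1$. We have $\|Ju\|^2+\|Jv\|^2\le c\kappa^2t^4+O(t^5)$ with $c$ independent of $\kappa$. So we can choose $\kappa$ such that $\|Ju\|,\|Jv\|\le t^2$ for small $t$. Moreover,
$$g^Tu=-9At^4+O(t^5),\qquad m\le9t^4+O(t^5).$$
It follows that $\nabla q(u)^T(u-v)\le-7t^4+O(t^5)<0$, and thus $d=u$. Criterion (6) holds, and $p\le9At^4+O(t^5)$. Both $t$ and $r^2$ change by $O(t^2)$, so the actual decrease is $9At^4+O(t^5)$. The first trial is therefore accepted.

Start with $r=1$, $h=0$ and a small $t_0>0$. Inductively,
$$5t_k^2\le t_k-t_{k+1}=O(t_k^2).$$
Hence $\sum t_k^2\le t_0/5$, so $r$ stays in $[\frac12,2]$ and converges. Also $t_k\to0$ and $\sum t_k=\infty$. The polar angle of $y_k$ increases by amounts of exact order $t_k$. The accumulation points therefore form a circle in $\{t=h=0\}$.

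Near this circle, the left side of (3) is at least $\partial_h\Psi\ge\frac12$ if $h>0$. If $h=0$, it is at least $|\partial_t\Psi|\ge2t^2$, while $|\Psi-1|\le2|t|^3$. Thus (3) holds with $\theta=2/3$. □
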